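# The Exact Class of Scores in the Law of the Iterated Logarithm and Central Limit Theorem for L-Statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T_n=\sum_{i\le n}J(i/(n+1))H(X_{i:n})$, where the sample is i.i.d. and $H$ is a Borel function with $E|H(X)|<\infty$. For Lipschitz $J$, Li, Rao and Tomkins proved that the law of the iterated logarithm and the central limit theorem for $T_n$ are each equivalent to one second moment condition. We determine all scores $J$, continuous on $(0,1)$, for which these equivalences hold for every such $H$ and every law of $X$, the centering constants being free. The conditions are explicit. They admit unbounded scores, such as the normal scores, and scores that are not locally Lipschitz. The two classes differ: for $J(t)=t^\alpha$, the central limit equivalence holds if and only if $\alpha>-1/2$, and the iterated logarithm equivalence if and only if $-1/2<\alpha\le0$ or $\alpha\ge1/2$. We also determine for which of these scores the usual centering can be kept.

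## 1 Introduction

Let $\{X,X_n;\,n\ge1\}$ be i.i.d. real random variables with distribution function $F$ and quantile function $F^{\leftarrow}$, and let $X_{1:n}\le\dots\le X_{n:n}$ be the first $n$ of them in increasing order. Given a continuous score $J$ on $(0,1)$ and a real Borel function $H$, we study the L-statistic
$$T_n=\sum_{i=1}^nJ\Big(\frac i{n+1}\Big)H(X_{i:n}).$$
Call the pair $(F,H)$ *admissible* if $E|H(X)|<\infty$. With $U$ uniform on $(0,1)$, put
$$Z=J(U)H(F^{\leftarrow}(U)),\quad Lx=\log\max\{e,x\},\quad \ell_n=L(Ln),\quad\gamma_n=(2n\ell_n)^{1/2}.$$
We compare three statements:
$$\limsup_{n\to\infty}|T_n-A_n|/\gamma_n<\infty\ \text{ a.s. for some constants }A_n;\tag{1.1}$$
$$\{(T_n-A_n)/\sqrt n\}\ \text{ is bounded in probability for some constants }A_n;\tag{1.2}$$
$$EZ^2<\infty.\tag{1.3}$$

The classical central limit theorem (CLT) and law of the iterated logarithm (LIL) for L-statistics require $H\circ F^{\leftarrow}$ to be locally of bounded variation. See Shorack (1972), Stigler (1974), Wellner (1977) and the book of Shorack and Wellner (1986). In that setting Mason and Shorack (1992) found necessary and sufficient conditions for the CLT with regularly varying scores. Bounded variation is also assumed by Gribkova and Zitikis (2017), whose CLT for concomitants allows unbounded scores that are piecewise Hölder of order above $1/2$. The exact conditions of Beare and Kaji (2026) concern integrated quantiles, for which $H(x)=x$.

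Li, Rao and Tomkins (1997) removed all regularity from $H$. They proved that if $J$ is Lipschitz on $[0,1]$, then (1.1), (1.2) and (1.3), with $A_n=nEZ$, are equivalent for every admissible pair, and they identified the limits. Li, Liu and Rosalsky (2008) extended this LIL to infinite variance, again for Lipschitz $J$. Two examples show what is at stake in the Lipschitz assumption.

**Example 1.1** Let $J=\Phi^{-1}$ be the normal score, let $X$ be standard normal and, following Li, Rao and Tomkins, let $H$ be a typical path of a two-sided Wiener process. The pair is admissible and (1.3) holds. None of the results above applies, since $J$ is unbounded and $H$ has infinite variation on every interval. We shall see that both limit theorems hold.

**Example 1.2** Let $J(t)=t^\alpha$ with $0<\alpha<1/2$, let $X$ be uniform on $(0,1)$, and let $H(t)=t^{-\alpha-1/2}(L(1/t))^{-\beta}$ there, with $1/2<\beta<\alpha+1/2$. Again the pair is admissible and (1.3) holds. We shall see that the CLT holds but (1.1) fails.

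Let $\mathcal J_{\rm LIL}$ be the class of continuous $J$ for which (1.1) is equivalent to (1.3) for every admissible pair. Define $\mathcal J_{\rm CLT}$ in the same way with (1.2). Our objective is to describe both classes exactly. We keep the assumption $E|H(X)|<\infty$ throughout.

Here is an outline of the argument. As in Li, Rao and Tomkins, and earlier in Hájek (1968) for rank statistics, we prove a norm inequality and then approximate by smooth functions. The inequality of Li, Rao and Tomkins bounds the errors $J(i/(n+1))-J(U_{i:n})$ in absolute value. This is too crude for our scores, because the contributions of dyadic intervals near $0$ and $1$ are only square summable. We factor a weight $\rho$ out of $J$ and exchange observations at random between two independent samples. A discrete Hardy inequality shows that the main term then has square summable differences, which gives a Gaussian tail bound without truncating $Z$. The regularity condition on $J$ is forced by the uniform boundedness principle, and (1.3) is recovered by resampling inside an interval.

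Section 2 contains the theorems and their proofs. Section 3 treats the centering and particular scores.

## 2 Main Results

Write $\tau(t)=\min\{t,1-t\}$, and let $|D|$ be the Lebesgue measure of a set $D$. We use three conditions on the score.

**(J1)** $J$ is locally absolutely continuous on $(0,1)$, and $J'=a+bJ$ a.e. for measurable $a,b$ with
$$\sup_t\sqrt{\tau(t)}\,|a(t)|<\infty,\qquad\sup_{0<r<1/2}r\int_r^{1-r}b^2<\infty .$$

**(J2)** Both $J(t)$ and $J(1-t)$ satisfy
$$\sup_{0<s\le1/2}\frac1{s\,(J^2(s)+s)}\int_0^sJ^2<\infty .$$

**(J3)** Both $J(t)$ and $J(1-t)$ satisfy $\sum_{n\ge2}|D_n(c)|<\infty$ for some $c>0$, where
$$D_n(c)=\big\{0<t<1/n:\ |J(1/n)|>c\sqrt{\ell_n}\,(|J(t)|+n^{-1/2})\big\}.$$

We may take $X_j=F^{\leftarrow}(U_j)$ with $U_j$ i.i.d. uniform. Put $g=H\circ F^{\leftarrow}$ and $z=Jg$. Every integrable real Borel function $g$ on $(0,1)$ comes from an admissible pair. Under (J1) and (1.3), define
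$$y(u)=z(u)+\int_u^{1/2}J'g,\qquad Y_j=y(U_j)-Ey(U),\qquad\sigma^2=\sigma^2(g)=EY_1^2.\tag{2.1}$$
Lemma 2.2 shows that $\sigma^2<\infty$. Our centering constants are $n\mu_n$, where, for $n\ge2$,
$$\mu_n=\int_{1/n}^{1-1/n}J_n\,g,\qquad J_n(t)=\sum_{i=0}^{n-1}\binom{n-1}it^i(1-t)^{n-1-i}J\Big(\frac{i+1}{n+1}\Big).$$

**Theorem 2.1 (Scores for the LIL)** *Let $J$ be continuous on $(0,1)$.*

*(i) Statement (1.3) implies (1.1) for every admissible pair if and only if (J1) and (J3) hold. In that case, for every admissible pair satisfying (1.3),*
$$T_n-n\mu_n=\sum_{j\le n}Y_j+o(\gamma_n)\quad\text{a.s.},$$
*and hence*
$$\limsup_{n\to\infty}\frac{T_n-n\mu_n}{\gamma_n}=-\liminf_{n\to\infty}\frac{T_n-n\mu_n}{\gamma_n}=\sigma\quad\text{a.s.}$$

*(ii) $J\in\mathcal J_{\rm LIL}$ if and only if (J1), (J2) and (J3) hold.*

**Theorem 2.2 (Scores for the CLT)** *Let $J$ be continuous on $(0,1)$.*

*(i) Statement (1.3) implies (1.2) for every admissible pair if and only if (J1) holds. In that case, for every admissible pair satisfying (1.3),*
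$$T_n-n\mu_n=\sum_{j\le n}Y_j+o_P(\sqrt n),\qquad\frac{T_n-n\mu_n}{\sqrt n}\xrightarrow{d}N(0,\sigma^2).$$

*(ii) $J\in\mathcal J_{\rm CLT}$ if and only if (J1) and (J2) hold.*

**Remarks** (i) A Lipschitz score satisfies (J1) with $b=0$. It satisfies (J2), and its sets $D_n(c)$ are empty for large $c$. By Theorem 3.1 below, $\mu_n$ may then be replaced by $EZ$. Replacing $J(i/(n+1))$ by $J(i/n)$ changes $T_n$ by $O(1)$ a.s. So Theorems 2.1 and 2.2 of Li, Rao and Tomkins are special cases.

(ii) The requirement on $b$ in (J1) is Muckenhoupt's (1972) condition for a Hardy inequality. Condition (J2) limits the growth of $|J|$ towards an endpoint, and (J3) limits its decay.

We now fix notation for the proofs. Let $\mathbb B$ be the Banach space of functions $g$ with
$$\|g\|=\|g\|_1+\|Jg\|_2<\infty .$$
By truncation and mollification, $C_c^\infty(0,1)$ is dense in $\mathbb B$. Put $N_n(t)=\#\{j\le n:U_j\le t\}$ and $s_{j,n}=N_n(U_j)/(n+1)$. Then $T_n$ and its trimmed version are
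$$T_n(g)=\sum_{j\le n}J(s_{j,n})g(U_j),\qquad T_n^*(g)=\sum_{j\le n}J(s_{j,n})g(U_j)1\{\tau(U_j)\ge1/n\},$$
and $ET_n^*=n\mu_n$.

For integers $k\ne0$ let $r_k=2^{-|k|}$. For $k\ge1$ let $I_k=(r_k/2,r_k]$ and $I_{-k}=1-I_k$. We ignore the null event that sample points coincide or hit an endpoint of some $I_k$. Put
$$\Lambda(s,t)=\max\Big\{\frac st,\ \frac ts,\ \frac{1-s}{1-t},\ \frac{1-t}{1-s}\Big\}.$$
Unless otherwise stated, $C$ and $c$ are positive constants depending only on $J$, and $C_\lambda$ is a quantity of the form $C\lambda^C$. They may change from line to line. The problem is symmetric under $t\mapsto1-t$, so we often treat only the endpoint $0$.

**Lemma 2.1** *Under (J1), $a$ and $b$ can be chosen so that $b=\rho'/\rho$, where $\rho$ is locally absolutely continuous and $c\rho\le|J|+\sqrt\tau\le C\rho$. Put $e(s,t)=J(s)-J(t)\rho(s)/\rho(t)$. There is $\kappa\ge1$ such that*
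$$\rho(s)\le C\Lambda(s,t)^\kappa\rho(t),\qquad|e(s,t)|\le C\Lambda(s,t)^\kappa\,|s-t|\,\tau(t)^{-1/2}.\tag{2.2}$$
*In particular $|J|\le C\tau^{-\kappa}$.*

*Further, let the $s_j$ be distinct multiples of $1/(n+1)$, let $|s_j-s_j'|\le\delta$ with $\delta\ge1/(n+1)$, and let $\Lambda(s_j,t_j),\Lambda(s_j',t_j)\le\lambda$. If an interval $I^*$ contains all the $s_j$ and $s_j'$, then*
$$\sum_j\Big(\frac{\rho(s_j)-\rho(s_j')}{\rho(t_j)}\Big)^2\le C_\lambda\,n\delta^2\int_{I^*}b^2.\tag{2.3}$$
*If all the $t_j$ lie in $I_k$, the left side is at most $C_\lambda n\delta^2/r_k$.*

**Proof** The condition on $b$ is equivalent to $\int_{I_k}b^2\le C/r_k$ for all $k$. Hence $\int_{I_k}|b|\le C$ and $\int_{I_k}|a|\le C\sqrt{r_k}$. Gronwall's inequality gives $|J(s)|\le C(|J(t)|+\sqrt{r_k})$ for $s,t\in\bar I_k$. So $\rho_0=\max\{|J|,\sqrt\tau\}$ varies by a bounded factor on $\bar I_k$.

If $|J|\ge\sqrt\tau$ throughout $\bar I_k$, replace $(a,b)$ there by $(0,b+a/J)$. Otherwise $|J|\le C\sqrt{r_k}$ on $I_k$, and we replace $(a,b)$ by $(a-c_kJ,\,b+c_k)$. Here $c_k=O(1/r_k)$ is the constant for which $\int_{I_k}(b+c_k)$ is the increment of $\log\rho_0$ over $I_k$. Both changes preserve (J1). Now $\rho(t)=\rho_0(1/2)\exp\int_{1/2}^tb$ equals $\rho_0$ at the endpoints of every $I_k$, so it is comparable with $\rho_0$.

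If $\Lambda(s,t)\le\lambda$, then $\tau$ stays within a factor $\lambda$ of $\tau(t)$ between $s$ and $t$. That interval therefore meets at most $C(1+\log\lambda)$ of the $I_k$, and $\rho$ varies on it by a factor at most $C_\lambda$. Since $(J/\rho)'=a/\rho$, we have $e(s,t)=\rho(s)\int_t^sa/\rho$. This proves (2.2).

By the Cauchy–Schwarz inequality, the $j$th term of (2.3) is at most $C_\lambda\delta$ times the integral of $b^2$ between $s_j$ and $s_j'$. A point belongs to at most $2\delta(n+1)+1\le6n\delta$ of these intervals, and (2.3) follows. For the last assertion take $I^*=\{\tau\ge r_k/(2\lambda)\}$. □

From now on $a,b,\rho,\kappa$ are as in Lemma 2.1 whenever (J1) is assumed.

**Lemma 2.2** *Assume (J1).*

*(i) If $g\in\mathbb B$, then $\|y\|_2\le C\|g\|$.*

*(ii) Assume also (J2). If $g\in L^1$, $z\in L^2_{\rm loc}(0,1)$ and $y\in L^2$, then $z\in L^2$.*

**Proof** On $(0,1/2]$ write $y=z+y_1+y_2$, where $y_1(u)=\int_u^{1/2}ag$ and $y_2(u)=\int_u^{1/2}bz$. Minkowski's inequality gives $\|y_1\|_2\le\int_0^{1/2}\sqrt t\,|ag|\,dt\le C\|g\|_1$. With $\|\cdot\|_{(k)}$ the norm of $L^2(I_k)$,
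$$\|y_2\|_{(k)}\le C\sum_{1\le j\le k}2^{-(k-j)/2}\|z\|_{(j)} .$$
Young's convolution inequality proves (i).

For (ii), put $\varphi=y-y_1\in L^2$. Then $y_2'=-b\varphi+by_2$ and $y_2(1/2)=0$, so $y_2(u)=\rho(u)\int_u^{1/2}b\varphi/\rho$. With $w_k=\sqrt{r_k}\,\rho(r_k)$ this gives
$$\|y_2\|_{(k)}\le C\sum_{1\le j\le k}(w_k/w_j)\|\varphi\|_{(j)} .$$
Condition (J2) says that $\sum_{k\ge j}w_k^2\le Cw_j^2$. These tails therefore decrease geometrically, and $w_k/w_j\le Ce^{-c(k-j)}$ for $k\ge j$. Hence $y_2\in L^2$ and $z=\varphi-y_2\in L^2$. □

We shall use some standard facts about uniform samples. First, let
$$\Delta_n=n^{-1}\big(\sup_t|N_n(t)-nt|+2\big),$$
so that $|s_{j,n}-U_j|\le\Delta_n$. By the Dvoretzky–Kiefer–Wolfowitz inequality, $\sqrt n\Delta_n$ has Gaussian tails uniformly in $n$. By the Chung–Smirnov LIL, $\sqrt n\Delta_n\le\sqrt{\ell_n}$ for all large $n$, a.s. Both results are in Shorack and Wellner (1986).

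Second, given $U_j=t$, the variable $s_{j,n}$ has the law of $S=(1+{\rm Bin}(n-1,t))/(n+1)$. Bernstein's and Chernoff's inequalities give, for $\tau(t)\ge1/n$ and $p\ge1$,
$$E|S-t|^p\le C(p)(\tau(t)/n)^{p/2},\qquad E\Lambda(S,t)^p\le C(p).\tag{2.4}$$

Third, $(N_n(t)-nt)/(1-t)$ is a martingale in each of $t$ and $n$. Applying Doob's inequalities in both variables to its exponential gives the maximal Bernstein inequality
$$P\Big(\max_{n\le d}\ \sup_{t\le r}|N_n(t)-nt|>C(\sqrt{drx}+x)\Big)\le Ce^{-x},\qquad r\le\tfrac12,\ x>0.\tag{2.5}$$

Finally, let $1/n\le h\le1/2$ and $\lambda\ge8$. Call a sample of size $n$ *$(h,\lambda)$-regular* if
$$\frac{1+N_n(t)}{nt}\ \text{ and }\ \frac{1+n-N_n(t)}{n(1-t)}\ \text{ lie in }[1/\lambda,\lambda]\ \text{ whenever }\tau(t)\ge h.$$
In such a sample $\Lambda(s_{j,n},U_j)\le4\lambda$ whenever $\tau(U_j)\ge h$. Moreover
$$P\big((U_1,\dots,U_n)\text{ is not }(h,\lambda)\text{-regular}\big)\le Ce^{-c\max\{\lambda,nh\}}.\tag{2.6}$$
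To see this, put $t_i=2^ih$. If the first ratio leaves $[1/\lambda,\lambda]$ on $[t_i,2t_i]$, then $N_n(2t_i)>(\lambda-1)nt_i$ or $1+N_n(t_i)<2nt_i/\lambda$. The former has probability at most $e^{-c\lambda nt_i}$. The latter requires $nt_i>\lambda/2$ and has probability at most $e^{-nt_i/8}$. Sum over $i$, and treat the second ratio by symmetry.

The next lemma is the key estimate. For $\mathbf U=(U_1,\dots,U_n)$ put
$$f_h(\mathbf U)=\sum_{j\le n}z(U_j)\frac{\rho(s_{j,n})}{\rho(U_j)}1\{\tau(U_j)\ge h\}.$$

**Lemma 2.3** *Assume (J1). Let $\mathbf U'$ be an independent copy of $\mathbf U$, and let $G$ be the event that both samples are $(h,\lambda)$-regular. Let $\mathcal G$ be generated by the unordered pairs $\{U_j,U_j'\}$, and put $Q=\sum_j(z^2(U_j)+z^2(U_j'))$. Then, for $x>0$,*
$$P\big(G,\ |f_h(\mathbf U)-f_h(\mathbf U')|>x\ \big|\ \mathcal G\big)\le2\exp\big(-x^2/(C_\lambda Q)\big).$$

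**Proof** Fix the pairs $\{u_j,u_j'\}$. A vector $\varepsilon\in\{-1,1\}^n$ selects one point from each pair, giving a sample $\mathbf u^\varepsilon$. Conditionally, $(\mathbf U,\mathbf U')=(\mathbf u^\varepsilon,\mathbf u^{-\varepsilon})$ with $\varepsilon$ uniform. Let $\mathcal E$ be the set of $\varepsilon$ for which both samples are regular. We may suppose that it is not empty.

Consider only those $k$ with $r_k\ge h$. Let $\zeta_k^2$ be the sum of $z^2$ over those of the $2n$ points that lie in $I_k$. Put
$$P_k=\{j:\min(u_j,u_j')\le r_k\}\quad(k>0),\qquad P_k=\{j:\max(u_j,u_j')>1-r_k\}\quad(k<0).$$
Since $\mathcal E$ is not empty, $\#P_k\le2\lambda nr_k$.

Take $\varepsilon,\varepsilon'\in\mathcal E$ and let $D=\{j:\varepsilon_j\ne\varepsilon_j'\}$. By (2.2), an index $j\in D$ contributes at most $C_\lambda(|z(u_j)|+|z(u_j')|)$ to $|f_h(\mathbf u^\varepsilon)-f_h(\mathbf u^{\varepsilon'})|$. If $j\notin D$ and its selected point lies in $I_k$, then the ranks of that point in the two samples differ by at most $\#(D\cap P_k)$. By Lemma 2.1 and the Cauchy–Schwarz inequality, all such points together contribute at most $C_\lambda\zeta_k(nr_k)^{-1/2}\#(D\cap P_k)$. Thus
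$$|f_h(\mathbf u^\varepsilon)-f_h(\mathbf u^{\varepsilon'})|\le\sum_{j\in D}\alpha_j,\qquad\alpha_j=C_\lambda\Big(|z(u_j)|+|z(u_j')|+\sum_k\frac{\zeta_k1\{j\in P_k\}}{\sqrt{nr_k}}\Big).$$
The sets $P_k$, $k>0$, are nested, so
$$\sum_j\Big(\sum_{k>0}\frac{\zeta_k1\{j\in P_k\}}{\sqrt{nr_k}}\Big)^2\le2\lambda\sum_{k,l>0}\zeta_k\zeta_l2^{-|k-l|/2}\le C\lambda Q.$$
The same holds for $k<0$. Hence $\sum_j\alpha_j^2\le C_\lambda Q$.

Use McShane's formula to define, on the whole cube,
$$\phi(\varepsilon)=\min_{\varepsilon'\in\mathcal E}\Big(f_h(\mathbf u^{\varepsilon'})+\sum_j\alpha_j1\{\varepsilon_j\ne\varepsilon_j'\}\Big).$$
This function equals $f_h(\mathbf u^\varepsilon)$ on $\mathcal E=-\mathcal E$. The variable $\phi(\varepsilon)-\phi(-\varepsilon)$ has mean zero and changes by at most $2\alpha_j$ when $\varepsilon_j$ is changed. By the bounded differences inequality (McDiarmid, 1989), its absolute value exceeds $x$ with probability at most $2\exp(-x^2/(2\sum_j\alpha_j^2))$. □

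**Lemma 2.4** *Under (J1), every $g\in\mathbb B$ satisfies $E|T_n^*-n\mu_n|\le C\sqrt n\|g\|$ and $T_n-T_n^*=o_P(\sqrt n)$.*

**Proof** With $f=f_{1/n}$,
$$T_n^*=f(\mathbf U)+\sum_{j\le n}e(s_{j,n},U_j)g(U_j)1\{\tau(U_j)\ge1/n\}.$$
By (2.2) and (2.4), the last sum has absolute mean at most $C\sqrt n\|g\|_1$. Let $2^{i^*}\ge8$ be the least power of two for which $\mathbf U$ and $\mathbf U'$ are both $(1/n,2^{i^*})$-regular. By Lemma 2.3, (2.6) and the Cauchy–Schwarz inequality,
$$E|f-Ef|\le\sum_{i\ge3}E\big(|f(\mathbf U)-f(\mathbf U')|;\ i^*=i\big)\le\sum_{i\ge3}C2^{Ci}e^{-c2^i}\sqrt n\,\|z\|_2 .$$
This proves the first assertion.

Fix $0<\eta<1$. With probability at least $1-2\eta$, no sample point is below $\eta/n$ and at most $1/\eta$ are below $1/n$. For large $n$, each $U_j<1/n$ then has $\Lambda(s_{j,n},U_j)\le2/\eta^2$. These points contribute to $T_n$ at most a constant, depending on $\eta$, times $\sum_{j\le n}(\rho|g|)(U_j)1\{U_j<1/n\}$. The mean of this sum is at most
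$$Cn\int_0^{1/n}\big(|z|+n^{-1/2}|g|\big)=o(\sqrt n).\qquad\square$$

**Lemma 2.5** *Under (J1), every $g\in\mathbb B$ satisfies $\limsup_n|T_n^*-n\mu_n|/\gamma_n\le C\|g\|$ a.s.*

**Proof** Let $g\ne0$. Define even integers by $m_1=2$ and $m_{i+1}=m_i+2\lceil m_i/Lm_i\rceil$. Then $\sum_i(Lm_i)^{-3}<\infty$. For large $i$ write
$$m=m_{i+1},\qquad d=m-m_i\le3m/Lm,\qquad\ell=\ell_m,\qquad h=M\ell/m,$$
where $M$ is a large absolute constant. Let $n$ range over $(m_i,m]$.

Apply (2.6) with $\lambda=8$ at sample sizes $m_i$ and $m$. Apply (2.5) with $x=4\ell$ for each of the $O(Lm)$ indices $k$ with $r_k\ge h$. By the Borel–Cantelli lemma and the strong law, the following hold a.s. for all large $i$.

(a) $\sum_{j\le m}z^2(U_j)\le2m\|g\|^2$ and $\sum_{j\le m}|g(U_j)|\le2m\|g\|$.

(b) Every $(U_1,\dots,U_n)$ is $(h,16)$-regular. Here we use that $N_n(t)$ and $n-N_n(t)$ are monotone in $n$.

(c) If $r_k\ge h$ and $t\in I_k$, then
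$$|N_n(t)-nt|\le C\sqrt{mr_k\ell},\qquad|N_m(t)-N_n(t)-(m-n)t|\le C(\sqrt{dr_k\ell}+\ell).$$

From (c), if $j\le n$, $U_j\in I_k$ and $r_k\ge h$, then
$$|s_{j,n}-U_j|\le C\sqrt{r_k\ell/m},\qquad|s_{j,n}-s_{j,m}|\le\delta_k:=Cm^{-1}(\sqrt{dr_k\ell}+\ell).\tag{2.7}$$

*Points with $\tau(U_j)\ge h$.* By (2.2), (2.7), (a) and (b), the sum of $|e(s_{j,n},U_j)g(U_j)|$ over these points is at most $C\|g\|\gamma_m$. Their remaining contribution to $T_n^*$ is $f_h(U_1,\dots,U_n)$. Put
$$\xi_j=z(U_j)\frac{\rho(s_{j,m})}{\rho(U_j)}1\{\tau(U_j)\ge h\},\qquad j\le m.$$
We have
$$\sum_{k:\,r_k\ge h}\frac{m\delta_k^2}{r_k}\le C\Big(\frac{d\,\ell\,Lm}m+\frac{\ell^2}{mh}\Big)\le C\ell .$$
So Lemma 2.1, (a) and the Cauchy–Schwarz inequality give
$$\Big|f_h(U_1,\dots,U_n)-\sum_{j\le n}\xi_j\Big|\le C\|g\|\gamma_m.$$

Let $G_m$ be the event that (a) holds and $(U_1,\dots,U_m)$ is $(h,16)$-regular. It depends only on the order statistics, and on it $\sum_j\xi_j^2\le Cm\|g\|^2$. Put
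$$f=\sum_{j\le m}\xi_j=f_h(U_1,\dots,U_m),\qquad W_n=\sum_{j\le n}\xi_j-\frac nmf.$$
Given the order statistics, the $\xi_j$ are exchangeable. Therefore $mW_n/n$, $m/2\le n\le m$, is a reverse martingale. Its value at $n=m/2$ is $\sum_{j\le m/2}(\xi_j-\xi_{j+m/2})$, whose law is unchanged by inserting independent random signs. Its conditional Laplace transform at $\theta$ is thus at most $\exp(\theta^2\sum_j\xi_j^2)$. By Doob's inequality,
$$P\big(G_m,\ \max_{m_i<n\le m}|W_n|>C\|g\|\gamma_m\big)\le2(Lm)^{-3}.$$

Let $M_m$ be a median of $f$. Since $P(G_m)\to1$, each of $G_m\cap\{f\le M_m\}$ and $G_m\cap\{f\ge M_m\}$ eventually has probability at least $1/4$. Comparison with an independent copy and Lemma 2.3 give
$$P\big(G_m,\ |f-M_m|>C\|g\|\gamma_m\big)\le8(Lm)^{-3}.$$
By the Borel–Cantelli lemma, the contribution to $T_n^*$ of the points with $\tau(U_j)\ge h$ is eventually within $C\|g\|\gamma_n$ of the constant $A_n=nM_m/m$.

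*Points with $1/n\le U_j<h$.* By (b) there are at most $C\ell$ of them. Let $N$ be the power of two with $N/2<n\le N$. Using a superscript $(j)$ for counts that omit $U_j$, put
$$\Gamma_j=\max\Big\{\frac{1+N_N^{(j)}(U_j)}{NU_j},\ \frac{NU_j}{1+N_{N/2}^{(j)}(U_j)}\Big\}\ge1,\qquad j\le N.$$
For the points in question $\Lambda(s_{j,n},U_j)\le2\Gamma_j$, so
$$|J(s_{j,n})g(U_j)|\le C\Gamma_j^\kappa\big(|z(U_j)|+\sqrt h\,|g(U_j)|\big).$$
By (a) and the Cauchy–Schwarz inequality, their sum is at most $C\gamma_n(\|g\|+\sqrt{V_N}+V_N)$, where
$$V_N=\frac1N\sum_{j\le N}\Gamma_j^{2\kappa}\,(z^2+|g|)(U_j)\,1\{\Gamma_j>16,\ 1/N\le U_j\le1/2\}.$$
Chernoff's bounds give $E(\Gamma_j^{2\kappa}1\{\Gamma_j>16\}\mid U_j=t)\le Ce^{-cNt}$ for $1/N\le t\le1/2$. Summing over powers of two, $\sum_NEV_N\le C\int(z^2+|g|)<\infty$. Hence $V_N\to0$ a.s.

The points near $1$ are treated in the same way, so $\limsup|T_n^*-A_n|/\gamma_n\le C\|g\|$ a.s. By Lemma 2.4, $(T_n^*-n\mu_n)/\gamma_n\to0$ in probability. Therefore $\limsup|A_n-n\mu_n|/\gamma_n\le C\|g\|$, which completes the proof. □

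Put $\Psi_n(i)=\sum_{1\le r\le i}J(r/(n+1))$. For $g\in C_c^\infty(0,1)$, integration by parts turns (2.1) into $y(u)=\int_{1/2}^uJg'+\text{const}$. For such $g$ we use this formula to define $Y_j$ and $\sigma(g)$ for every continuous $J$.

**Lemma 2.6** *(i) Let $J$ be continuous, let $g\in C_c^\infty(0,1)$, and put $A_n^0=-\int_0^1\Psi_n(\lfloor nt\rfloor)g'(t)\,dt$. Then $T_n-A_n^0-\sum_{j\le n}Y_j$ is $o_P(\sqrt n)$, and is $o(\gamma_n)$ a.s.*

*(ii) Under (J1), $A_n^0=n\mu_n+o(\sqrt n)$ for such $g$. Moreover, for every $g\in\mathbb B$, the remainder $R_n(g)=T_n^*-n\mu_n-\sum_{j\le n}Y_j$ is $o_P(\sqrt n)$, and is $o(\gamma_n)$ a.s.*

**Proof** For smooth $g$,
$$T_n=-\int_0^1\Psi_n(N_n(t))g'(t)\,dt,\qquad\sum_{j\le n}Y_j=-\int_0^1(N_n(t)-nt)J(t)g'(t)\,dt.$$
Let $\omega$ be the modulus of continuity of $J$ on a compact neighbourhood of the support of $g$. When $\Delta_n$ is small, the difference in (i) is $O(n\Delta_n\omega(\Delta_n)+1)$. This proves (i).

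Under (J1) that difference is always $O(n^{\kappa+1})$, while $P(\Delta_n>n^{-1/4})\le Ce^{-c\sqrt n}$. So its absolute mean is $o(\sqrt n)$. As $T_n=T_n^*$ for large $n$, taking means gives $A_n^0=n\mu_n+o(\sqrt n)$.

Now $R_n(g)$ is linear in $g$. By Lemmas 2.2, 2.4 and 2.5 and the Hartman–Wintner LIL,
$$\limsup E|R_n(g)|/\sqrt n\le C\|g\|,\qquad\limsup|R_n(g)|/\gamma_n\le C\|g\|\quad\text{a.s.}$$
Both upper limits vanish on the dense subspace $C_c^\infty(0,1)$, and hence for every $g\in\mathbb B$. □

**Lemma 2.7** *Assume (J1). If (J3) holds, then $T_n-T_n^*=o(\gamma_n)$ a.s. for every $g\in\mathbb B$. If (J3) fails, there is $g\in\mathbb B$ such that $\limsup|T_n-T_n^*|/\gamma_n=\infty$ with positive probability.*

**Proof** Suppose $\sum_n|D_n(c)|<\infty$. For each large power of two $N$, choose an integer $r\in(N/4,N/2]$ minimizing $|D_r(c)|$. Then $\sum_NN|D_r(c)|<\infty$. So a.s., for large $N$, none of $U_1,\dots,U_N$ lies in $D_r(c)$. If $N/2<n\le N$, $j\le n$ and $U_j<1/n$, it follows that
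$$\rho(1/r)|g(U_j)|\le C\sqrt{\ell_N}\big(|z(U_j)|+N^{-1/2}|g(U_j)|\big).$$
Let $\nu=N_N(2/N)$, which is $o(N)$ a.s. The rank of $U_j$ is at most $\nu$, so eventually $\Lambda(s_{j,n},1/r)\le C\nu$. By (2.2) and the Cauchy–Schwarz inequality, the points below $1/n$ contribute at most $C\gamma_n(\sqrt{V_N'}+V_N')$ to $T_n$. Here, with $w=z^2+|g|$,
$$V_N'=\nu^{2\kappa+1}N^{-1}\sum_{j\le N}w(U_j)1\{U_j\le2/N\}.$$

If $V_N'>\eta$, then some $U_j\le2/N$ has $\nu^{2\kappa+2}w(U_j)>\eta N$. The number of other points in $(0,2/N]$ is independent of $U_j$, and it is at least $i$ with probability at most $2^i/i!$. It is thus stochastically dominated by one variable $\nu_0$ with all moments finite, which we take independent of $U$. Summing over powers of two,
$$\sum_NP(V_N'>\eta)\le\sum_NN\,P\big((1+\nu_0)^{2\kappa+2}w(U)>\eta N\big)\le\frac2\eta E(1+\nu_0)^{2\kappa+2}\,Ew(U)<\infty .$$
This proves the first assertion.

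Now suppose $\sum_n|D_n(c)|=\infty$ for all $c$. Note that $|D_n(c)|\le1/n$. We can therefore choose successive finite sets $\Pi_1,\Pi_2,\dots$ of integers $p\ge2$, and integers $n_p\in(2^p,2^{p+1}]$, such that the sets $E_p=D_{n_p}(4^q)$, $p\in\Pi_q$, have positive measure and
$$1\le\sum_{p\in\Pi_q}2^p|E_p|\le2 .$$
For $p\in\Pi_q$ put $g_p=2^q\gamma_{n_p}/|J(1/n_p)|$. On $E_p$ we have $g_p\le2^{1-q}n_p$ and $J^2g_p^2\le2^{1-2q}n_p$. Hence $g=\sup_pg_p1_{E_p}$ belongs to $\mathbb B$. It vanishes on $[1/4,1)$.

Take $n=n_p-1$. Let $B_p$ be the event that $U_j\in E_p$ for some $j\in(2^{p-1},2^p]$ while the other points among $U_1,\dots,U_n$ are at least $1/n$. On $B_p$,
$$|T_n-T_n^*|=|J(1/n_p)|\,g(U_j)\ge2^q\gamma_n .$$
Also $P(B_p)\ge2^{p-1}|E_p|/e$, so $\sum_pP(B_p)=\infty$. Dropping the requirement on the other points gives independent events of probability at most $eP(B_p)$. Thus $P(B_p\cap B_{p'})\le e^2P(B_p)P(B_{p'})$ for $p\ne p'$. By the second moment Borel–Cantelli lemma of Kochen and Stone (1964), $P(B_p\text{ i.o.})\ge e^{-2}$. □

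**Proof of Theorems 2.1(i) and 2.2(i)** Sufficiency and the two expansions follow from Lemmas 2.4, 2.6 and 2.7. The limits then follow from the classical LIL and CLT.

Conversely, suppose that (1.1) holds for all $g\in\mathbb B$, or that (1.2) does. Let $\tilde T_n(g)$ be the difference of the statistics computed from two independent sequences. It is a bounded linear map from $\mathbb B$ to $L^1(P)$. According to the case, the sets
$$\Big\{g:P\big(\sup_n|\tilde T_n(g)|/\gamma_n>M\big)\le\tfrac14\Big\}\quad\text{or}\quad\Big\{g:\sup_nP\big(|\tilde T_n(g)|>M\sqrt n\big)\le\tfrac14\Big\},\qquad M=1,2,\dots,$$
cover $\mathbb B$. They are closed, by Fatou's lemma. By Baire's theorem one of them contains a ball. By linearity, for some $M'$, the same probabilities with $M'\|g\|$ in place of $M$ are at most $1/2$ for all $g$. Lemma 2.6(i) and the classical LIL or CLT now give
$$\sigma(g)\le C\|g\|,\qquad g\in C_c^\infty(0,1).$$

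If $g$ is supported in $(r,1-r)$, then $y$ is constant on $(0,r)$ and on $(1-r,1)$, with values that differ by $\int Jg'$. Hence $\sigma^2(g)\ge\frac r2(\int Jg')^2$, and
$$\Big|\int Jg'\Big|\le Cr^{-1/2}\big(\|g\|_1+\|Jg\|_2\big).$$
Apply the Hahn–Banach theorem to the subspace $\{(g,Jg)\}$ of $L^1\oplus L^2$. It gives $a_r,b_r$ with $\|a_r\|_\infty,\|b_r\|_2\le Cr^{-1/2}$ such that $J'=a_r+b_rJ$ on $(r,1-r)$ in the sense of distributions. So $J$ is locally absolutely continuous. Using $a_r,b_r$ with $r=r_k/2$ on $I_k$, we obtain (J1).

It remains to derive (J3) in the case of (1.1). Let (J1) hold and let $g\in\mathbb B$ satisfy (1.1). Lemma 2.4 forces $A_n-n\mu_n=O(\gamma_n)$, and Lemma 2.5 then gives
$$T_n-T_n^*=O(\gamma_n)\quad\text{a.s.}\tag{2.8}$$
If this holds for all $g\in\mathbb B$, then (J3) holds by Lemma 2.7. □

For the second parts we need a lower bound for Rademacher sums. For a finite real sequence $x$ and $t>0$, let
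$$K(x,t)=\inf\{\|x'\|_1+t\|x''\|_2:\ x=x'+x''\}.$$
Directly from the definition,
$$\sum_j|\theta_jx_j|\le\max\{\|\theta\|_\infty,\|\theta\|_2/t\}\,K(x,t).\tag{2.9}$$
Montgomery-Smith (1990) proved that there is an absolute constant $c_0\in(0,1)$ such that, for independent random signs $\varepsilon_j$ and all $x$ and $t$,
$$P\Big(\sum_j\varepsilon_jx_j\ge c_0K(x,t)\Big)\ge c_0e^{-t^2/c_0}.\tag{2.10}$$

**Lemma 2.8** *Let $d_1,d_2,\dots$ be i.i.d. and symmetric with $Ed_1^2=\infty$. Put $S_n=\sum_{j\le n}d_j$ and $K_n(t)=K((d_1,\dots,d_n),t)$. If $t_n=1$ or $t_n=\sqrt{\ell_n}$, then $K_n(t_n)/(t_n\sqrt n)\to\infty$ a.s. Moreover, there is an absolute constant $c_1>0$ such that*
$$P\Big(\limsup_n|S_n|/K_n(\sqrt{\ell_n})\ge c_1\Big)>0.$$

**Proof** In (2.9) take $\theta_j$ proportional to $d_j1\{|d_j|\le A\}$, with $A$ large and $\|\theta\|_2=t_n$. Then $\|\theta\|_\infty\to0$ a.s., so
$$\liminf K_n(t_n)/(t_n\sqrt n)\ge\big(Ed_1^21\{|d_1|\le A\}\big)^{1/2}.$$
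Letting $A\to\infty$ proves the first assertion.

For $n=2^p$, let $\chi_p$ be the indicator of the event
$$K\big((d_j)_{n/2<j\le n},\sqrt{\ell_n}\big)\ge\tfrac12K_n(\sqrt{\ell_n}).$$
It depends only on the $|d_j|$. By subadditivity and exchangeability, $E\chi_p\ge1/2$. Any weighted average of the $\chi_p$ therefore exceeds $1/4$ with probability at least $1/3$. By Fatou's lemma, $\sum_p\chi_pp^{-1/2}=\infty$ with probability at least $1/3$.

Condition on the $|d_j|$ and apply (2.10) with $t=(c_0\ell_n/2)^{1/2}$, using $K(x,\theta t)\ge\theta K(x,t)$ for $\theta\le1$. When $\chi_p=1$, the event $S_n-S_{n/2}\ge2c_1K_n(\sqrt{\ell_n})$ has conditional probability at least $c_0p^{-1/2}$, for an absolute $c_1>0$. These events are conditionally independent, so infinitely many occur with positive probability. Since $K_n(\sqrt{\ell_n})$ is nondecreasing in $n$, the lemma follows. □

**Proof of Theorems 2.1(ii) and 2.2(ii)** By the first parts, it suffices to prove two claims under (J1).

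- If (J2) holds, then each of (1.1) and (1.2) implies $z\in L^2$, for every $g\in L^1$.
- If (J2) fails, then some $g\in L^1$ with $z\notin L^2$ satisfies both (1.1) and (1.2).

Steps 1 and 2 prove the first claim, and Step 3 the second.

Let $g\in L^1$ satisfy (1.1) or (1.2). Let $I$ be an interval, and let $\{U_j'\}$ be an i.i.d. uniform sequence with $U_j'=U_j$ when $U_j\notin I$ and $U_j'\in I$ when $U_j\in I$. Primes refer to this sequence. Points outside $I$ keep their ranks, so
$$T_n(g1_I)-T_n'(g1_I)=T_n(g)-T_n'(g).\tag{2.11}$$
The right side is $O(\gamma_n)$ a.s., or $O_P(\sqrt n)$, according to the case.

*Step 1: $z\in L^2_{\rm loc}(0,1)$.* Fix $t_0\in(0,1)$. Let $I=[t_0-r,t_0+r]$ and $\beta^2=\int_{t_0-2r}^{t_0+2r}b^2$, with $r$ small, so that $\beta$ is as small as we wish. Suppose that $\int_Iz^2=\infty$.

Choose a Borel set $I'\subset I$ of measure $|I|/2$ on which $|z|$ is bounded, say by $M_0$. Let $\pi$ be a measure preserving involution, modulo null sets, that exchanges $I'$ with $I\setminus I'$ and fixes the points outside $I$. Put $U_j'=\pi(U_j)$ and $d_j=z(U_j)-z(U_j')$. The $d_j$ are i.i.d. and symmetric. When $U_j\in I$, both $|z(U_j)|$ and $|z(U_j')|$ are at most $|d_j|+M_0$. In particular $Ed_1^2=\infty$.

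With $\theta_j=(\rho(s_{j,n})/\rho(U_j)-1)1\{U_j\in I\}$,
$$T_n(g1_I)=\sum_{j\le n,\ U_j\in I}\big((1+\theta_j)z(U_j)+e(s_{j,n},U_j)g(U_j)\big).$$
Let $\bar\Delta_n=\max\{\Delta_n,\Delta_n'\}$. Almost surely $\|\theta\|_\infty\to0$, and (2.3) with $\lambda=2$ gives $\|\theta\|_2\le C\beta\sqrt n\bar\Delta_n$ for large $n$. The same is true for the primed sample. By (2.2), (2.9), (2.11) and the strong law, a.s.,
$$|S_n|\le|T_n(g)-T_n'(g)|+\max\big\{o(1),\,C\beta\sqrt n\,\bar\Delta_n/t_n\big\}K_n(t_n)+O(n\bar\Delta_n),\tag{2.12}$$
where $C$ does not depend on $I$.

Under (1.1), take $t_n=\sqrt{\ell_n}$. Then (2.12) and the first assertion of Lemma 2.8 give $\limsup|S_n|/K_n(t_n)\le C\beta$ a.s. This contradicts Lemma 2.8 if $r$ is chosen so that $C\beta<c_1$.

Under (1.2), take $t_n=1$ and put $p_0=c_0e^{-1/c_0}$. Choose $r$ so that $P(C\beta\sqrt n\bar\Delta_n>c_0/2)\le p_0/2$ for all $n$. By (2.10) and (2.12), with probability at least $p_0/2-o(1)$ the variable $K_n(1)$ is bounded by a quantity that is $O_P(\sqrt n)$. This again contradicts Lemma 2.8.

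Thus $z$ is square integrable near every $t_0$.

*Step 2: $z\in L^2$ under (J2).* By Step 1, $y$ is defined by (2.1). Take $I=[r,1-r]$. Then $g1_I\in\mathbb B$, its function $y$ agrees on $I$ with that of $g$, and $T_n(g1_I)=T_n^*(g1_I)$ for $n\ge1/r$. Obtain $U_j'$ by replacing each $U_j\in I$ by an independent uniform point of $I$. By (2.11) and Lemma 2.6(ii),
$$T_n(g)-T_n'(g)=\sum_{j\le n}\big(y(U_j)-y(U_j')\big)+\tilde R_n,$$
where $\tilde R_n$ is $o_P(\sqrt n)$, and is $o(\gamma_n)$ a.s. The summands are i.i.d. with mean zero and variance $v_I=2\int_I(y-y_I)^2$, where $y_I$ is the average of $y$ over $I$.

The laws of $\{T_n(g)\}$ and $\{T_n'(g)\}$ are equal and do not depend on $I$. Under (1.1), choose $M$ such that the upper limit there is at most $M$ with probability above $1/2$. The classical LIL then gives $\sqrt{v_I}\le2M$. Under (1.2), the classical CLT shows that the laws $N(0,v_I)$ form a tight family. In either case $\sup_Iv_I<\infty$, so $y\in L^2$. Lemma 2.2(ii) gives $z\in L^2$.

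*Step 3: necessity of (J2).* Suppose that (J2) fails at $0$, and put $g_s=1_{(0,s]}/(\sqrt s\,\rho(s))$. Then $\|g_s\|_1\le C$, while $\limsup_{s\to0}\|Jg_s\|_2=\infty$. Put
$$\Theta_n(s)=T_n(g_s)-\frac{\Psi_n(\lfloor ns\rfloor)}{\sqrt s\,\rho(s)}=\frac{\Psi_n(N_n(s))-\Psi_n(\lfloor ns\rfloor)}{\sqrt s\,\rho(s)}.$$
We claim that for each $\eta\in(0,1)$ there is $M\ge1$ such that, for all sufficiently small $s$,
$$P\big(\sup_n|\Theta_n(s)|/\gamma_n>M\big)\le\eta,\qquad\sup_nP\big(|\Theta_n(s)|>M\sqrt n\big)\le\eta.\tag{2.13}$$

With probability at least $1-\eta/3$ we have $N_n(s)=0$, and so $\Theta_n(s)=0$, for all $n\le\eta/(3s)$. For the other $n$, apply (2.5) on the ranges $2^{i-1}<ns\le2^i$, with $x=x_0+2\log(|i|+2)$ and $x_0$ large. With probability at least $1-\eta/3$,
$$|N_n(s)-ns|\le M_1\sqrt{ns\,L(L(ns))}\qquad\text{for all }n>\eta/(3s),$$
where $M_1$ depends only on $\eta$. Then $1+N_n(s)$ and $1+\lfloor ns\rfloor$ are comparable with $ns$, with constants depending only on $\eta$. For small $s$, (2.2) yields
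$$|\Theta_n(s)|\le M_2\big(|N_n(s)-ns|+1\big)/\sqrt s,$$
with $M_2$ independent of $n$ and $s$. Since $1/s<3n/\eta$, the first part of (2.13) follows. The second follows from the same bound and Chebyshev's inequality.

Let $M^{(q)}$ correspond to $\eta=2^{-q}$. Choose $s_q\downarrow0$ satisfying (2.13) and $\|Jg_{s_q}\|_2\ge q2^qM^{(q)}$. Put
$$g=\sum_q2^{-q}g_{s_q}/M^{(q)}.$$
Then $g\in L^1$, and $\|Jg\|_2=\infty$ because the terms are nonnegative. Since $\lfloor ns_q\rfloor=0$ for large $q$, there are constants $A_n$ with
$$T_n(g)-A_n=\sum_q2^{-q}\Theta_n(s_q)/M^{(q)}.$$
Each single term is $O(\gamma_n)$ a.s. and $O_P(\sqrt n)$, by the continuity of $J$ at $s_q$ and the classical limit theorems for $N_n(s_q)$. By (2.13), outside an event of probability $2^{-q_0}$, the sum over $q>q_0$ is at most $\gamma_n$ in absolute value for all $n$. For each fixed $n$, it is at most $\sqrt n$ in absolute value outside an event of probability $2^{-q_0}$. As $q_0$ is arbitrary, (1.1) and (1.2) both hold. □

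## 3 Applications and Examples

We first decide when $\mu_n$ can be replaced by $\mu=EZ$. The corresponding question for rank statistics was studied by Hoeffding (1973). Below, $v_n=\sqrt n$ is the choice relevant to the CLT and $v_n=\sqrt{n/\ell_n}$ the choice relevant to the LIL. We use the convention $0/0=0$.

**Theorem 3.1** *Assume (J1), and let $v_n=\sqrt n$ or $v_n=\sqrt{n/\ell_n}$. The following are equivalent.*

*(i) $v_n(\mu_n-\mu)\to0$ for every admissible pair satisfying (1.3).*

*(ii) $v_n(\mu_n-\mu)$ is bounded for every such pair.*

*(iii) For some $c>0$,*
$$\sup_{n\ge2}\int_{1/n}^{1-1/n}\frac{(v_n|J_n-J|-c)_+^2}{J^2}<\infty .$$

*These statements hold if, near each of $0$ and $1$, $J$ is either Lipschitz or twice continuously differentiable with*
$$\tau|J'|+\tau^2|J''|\le C(|J|+\sqrt\tau).\tag{3.1}$$

**Proof** For $g\in\mathbb B$ we have $\sqrt n\int_{\tau<1/n}|z|\to0$. So $v_n(\mu_n-\mu)$ may be replaced by the continuous linear functional
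$$\phi_n(g)=v_n\int_{\tau\ge1/n}(J_n-J)g .$$
Since $J$ is locally of bounded variation, $\Psi_n(\lfloor nt\rfloor)-\Psi_n(\lfloor n/2\rfloor)=n\int_{1/2}^tJ+O(1)$ uniformly on compact sets. For $g\in C_c^\infty(0,1)$ this gives $A_n^0=n\mu+O(1)$, and so $\phi_n(g)\to0$ by Lemma 2.6.

By the Banach–Steinhaus theorem, each of (i) and (ii) is thus equivalent to $\sup_n\|\phi_n\|<\infty$. By the Hahn–Banach theorem, this means that $v_n(J_n-J)=a_n+b_nJ$ on $\{\tau\ge1/n\}$, with $\|a_n\|_\infty$ and $\|b_n\|_2$ bounded. That is (iii).

For the last assertion, let the endpoint hypotheses hold on $\{\tau<2\delta\}$, and let $\tau(t)\ge1/n$. Recall that $J_n(t)=EJ(S)$, with $S$ as in (2.4). The event $|S-t|\ge\delta/2$ has exponentially small probability. It may be neglected because $|J|\le C\tau^{-\kappa}$.

Suppose $\tau(t)<\delta$. The Lipschitz hypothesis gives $|J_n(t)-J(t)|\le C/\sqrt n$. Under (3.1), Taylor's formula, (2.2), (2.4) and $|ES-t|\le1/n$ give $|J_n(t)-J(t)|\le C\rho(t)/(n\tau(t))$.

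Suppose $\tau(t)\ge\delta$. Let $b^*\in L^2$ be the Hardy–Littlewood maximal function of $b1\{\tau\ge\delta/2\}$. For $|S-t|<\delta/2$, Lemma 2.1 gives
$$|J(S)-J(t)|\le C|S-t|\big(1+|J(t)|b^*(t)\big).$$

In all cases, on $\{\tau\ge1/n\}$,
$$\sqrt n\,|J_n-J|\le C+C|J|\Big(b^*+\frac1{\sqrt n\,\tau}\Big).$$
Since $\int_{\tau\ge1/n}(n\tau^2)^{-1}\le2$, (iii) follows. □

**Corollary 3.2** *(i) Let $J$ be continuous on $(0,1)$ and Lipschitz near $0$ and $1$. Then $J\in\mathcal J_{\rm LIL}$ if and only if $J\in\mathcal J_{\rm CLT}$. This happens if and only if $J$ is absolutely continuous and $J'=a+bJ$ with $a\in L^\infty$ and $b\in L^2$.*

*(ii) The scores $\Phi^{-1}(t)$, $\log(t/(1-t))$ and $-\log(1-t)$ belong to both classes.*

*(iii) The score $t^\alpha$ belongs to $\mathcal J_{\rm CLT}$ if and only if $\alpha>-1/2$. It belongs to $\mathcal J_{\rm LIL}$ if and only if $-1/2<\alpha\le0$ or $\alpha\ge1/2$.*

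*Whenever one of these scores belongs to a class, the corresponding limit theorem holds with centering $nEZ$.*

**Proof** At an endpoint near which $J$ is Lipschitz, (J2) and (J3) hold, and we may take $b=0$ there. This gives (i).

The scores in (ii) and (iii) are smooth and satisfy (3.1) near every endpoint at which they are not Lipschitz. For $J=\Phi^{-1}$ this follows from $J'=1/\Phi'(J)$, $J''=J/\Phi'(J)^2$ and $\Phi'(J)\ge c\tau(1+|J|)$. In particular they all satisfy (J1).

In (ii), at an endpoint where $J$ is unbounded, $J^2$ is comparable with a power of $\log(1/\tau)$, which gives (J2). There $|J|$ increases towards the endpoint, so $D_n(1)$ is empty for large $n$, which gives (J3).

For $t^\alpha$, condition (J2) holds exactly when $\alpha>-1/2$. If $\alpha\le0$ or $\alpha\ge1/2$, then $D_n(1)$ is empty. If $0<\alpha<1/2$, then for every $c$ and all large $n$,
$$|D_n(c)|\ge n^{-1}(2c\sqrt{\ell_n})^{-1/\alpha},$$
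so (J3) fails. The assertion about the centering follows from Theorem 3.1. □

Part (ii) settles Example 1.1. In Example 1.2 the CLT holds by part (iii). However, $U_n\le1/(nLn)$ infinitely often a.s., by the Borel–Cantelli lemma. All terms of $T_n$ are positive, so for such $n$,
$$T_n-T_n^*\ge c\sqrt n\,(Ln)^{\alpha+1/2-\beta}$$
with some $c>0$. This is incompatible with (2.8), so (1.1) fails for every choice of centering.

**Example 3.3** The smoothness required at an interior point depends on the value of the score there. Let $\beta>0$. By Corollary 3.2(i), the score $1+|t-1/2|^\beta$ belongs to the two classes if and only if $\beta>1/2$. The score $|t-1/2|^\beta$ belongs to them if and only if $\beta\ge1$. Indeed, for $\beta<1$, any representation $J'=a+bJ$ with $a$ bounded forces $|b(t)|\ge\beta/(2|t-1/2|)$ near $1/2$.

## References

Beare, B. K. and Kaji, T. (2026). The integrated quantile process under heavy tails. arXiv:2612.17959.

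Gribkova, N. and Zitikis, R. (2017). Weighted allocations, their concomitant-based estimators, and asymptotics. arXiv:1710.03305.

Hájek, J. (1968). Asymptotic normality of simple linear rank statistics under alternatives. *Ann. Math. Statist.* **39**, 325–346.

Hoeffding, W. (1973). On the centering of a simple linear rank statistic. *Ann. Statist.* **1**, 54–66.

Kochen, S. and Stone, C. (1964). A note on the Borel–Cantelli lemma. *Illinois J. Math.* **8**, 248–251.

Li, D., Liu, D. and Rosalsky, A. (2008). On the law of the iterated logarithm for L-statistics without variance. *Bull. Inst. Math. Acad. Sinica (N.S.)* **3**, 417–432.

Li, D., Rao, M. B. and Tomkins, R. J. (1997). The law of the iterated logarithm and central limit theorem for L-statistics. Technical Report 97-13, Center for Multivariate Analysis, Penn State University. Journal version: *J. Multivariate Anal.* **78** (2001), 191–217.

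Mason, D. M. and Shorack, G. R. (1992). Necessary and sufficient conditions for asymptotic normality of L-statistics. *Ann. Probab.* **20**, 1779–1804.

McDiarmid, C. (1989). On the method of bounded differences. In *Surveys in Combinatorics 1989*, 148–188. Cambridge University Press.

Montgomery-Smith, S. J. (1990). The distribution of Rademacher sums. *Proc. Amer. Math. Soc.* **109**, 517–522.

Muckenhoupt, B. (1972). Hardy's inequality with weights. *Studia Math.* **44**, 31–38.

Shorack, G. R. (1972). Functions of order statistics. *Ann. Math. Statist.* **43**, 412–427.

Shorack, G. R. and Wellner, J. A. (1986). *Empirical Processes with Applications to Statistics.* Wiley, New York.

Stigler, S. M. (1974). Linear functions of order statistics with smooth weight functions. *Ann. Statist.* **2**, 676–693.

Wellner, J. A. (1977). A law of the iterated logarithm for functions of order statistics. *Ann. Statist.* **5**, 481–494.
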